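# A Short Proof of the Nonnegative Factorization Theorem for Matrices Generated by Soules Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V\in\mathbb{R}^{n,n}$ be a positive semidefinite nonnegative matrix generated by a Soules basis. A theorem of Catral, Han, Neumann, and Plemmons states that, for each $1\le r\le n$, the Eckart–Young approximation to $V$ of rank at most $r$ is a product of nonnegative matrices of sizes $n\times r$ and $r\times n$. We prove this for every Soules basis by factoring the projection onto the first $r$ basis vectors. The factorization comes from a single application of the Cauchy–Schwarz inequality. No description of Soules bases, no Perron–Frobenius theory, and no induction is needed. One further line recovers Shaked-Monderer's theorem that the cp-rank of such a matrix equals its rank.

## 1 Introduction

For a nonnegative matrix $V\in\mathbb{R}^{m,n}$ and a positive integer $r$, the *nonnegative matrix factorization* (NNMF) *problem* is

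$$\min\ \tfrac12\|V-WH\|_F^2\quad\text{subject to}\quad W\in\mathbb{R}^{m,r},\ \ H\in\mathbb{R}^{r,n},\ \ W\ge0,\ \ H\ge0. \tag{1.1}$$

Inequalities between matrices are entrywise, and a *solution* is a global minimizer $(W,H)$. Since $\operatorname{rank}(WH)\le r$, the error in (1.1) is bounded below by the following classical result. Its usual proof is recalled in Remark 3.3.

**LEMMA 1.1** (Eckart–Young [5]) *Let $V\in\mathbb{R}^{m,n}$ and write $V^TV=RD^2R^T$, where $R$ is orthogonal, with columns $R_1,\dots,R_n$, and*

$$D=\operatorname{diag}(d_1,\dots,d_n),\qquad d_1\ge\dots\ge d_n\ge0. \tag{1.2}$$

*For $1\le r\le n$ put*

$$P_r=R\operatorname{diag}(\underbrace{1,\dots,1}_{r},0,\dots,0)R^T\quad\text{and}\quad B_r=VP_r. \tag{1.3}$$

*Then $\|V-B\|_F^2\ge\sum_{i>r}d_i^2$ for every $B$ of rank at most $r$, with equality for $B=B_r$. If $r=n$ or $d_r>d_{r+1}$, then equality holds only for $B=B_r$.*

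Catral, Han, Neumann, and Plemmons [2] found a class of matrices for which the sign constraints cost nothing.

**DEFINITION 1.2** ([12, 6]) An orthogonal matrix $R\in\mathbb{R}^{n,n}$ is a *Soules matrix*, and its columns form a *Soules basis*, if $R_1$ is positive and $RDR^T\ge0$ for all $D$ as in (1.2). The matrices $V=RDR^T$ are said to be *generated* by this basis.

Their main result [2, Theorem 5.2], which is Theorem 3.1 below, says that for such a $V$ the matrix $B_r$ is the product of a solution to (1.1). Their proof treats one explicit family of Soules matrices. It writes $B_r=CAC^T$, computes the entries of $A$, and determines their signs by a telescoping estimate. For general Soules matrices they refer to Elsner, Nabben, and Neumann [6], who classified these matrices; see [4] for an account in terms of binary trees.

The closest later work is that of Shaked-Monderer [11], who showed that a matrix generated by a Soules basis has cp-rank equal to its rank. Here the *cp-rank* of $V$ is the least number of columns in a nonnegative $W$ with $V=WW^T$. Applied to $B_r$, her result also gives the theorem. We quote it from [10] and have not consulted the text of [11]. We therefore claim no priority for the use of $P_r$ or of the square root of $V$ in Section 3.

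Our proof rests on the factorization $P_r=UU^T$ with $U\ge0$. The existence of $U$ is known. It can be read off from the classification in [6], and it is the symmetric case of Flor's structure theorem for nonnegative idempotent matrices [8], see also [1, 3]. It can also be obtained by splitting $P_r$ into irreducible blocks and applying the Perron–Frobenius theorem to each block. The point of this note is that all of these can be replaced by the one line (2.1). That line is akin to the familiar argument showing that the range of a nonnegative orthogonal projection is closed under taking absolute values.

In Section 2 we factor nonnegative projections. In Section 3 we deduce the theorem and the result on the cp-rank.

## 2 Nonnegative Orthogonal Projections

**LEMMA 2.1** *Let $P=(p_{i,j})\in\mathbb{R}^{n,n}$ be a nonnegative orthogonal projection of rank $r\ge1$. Let $U$ be the matrix obtained from $P$ by deleting the zero columns, scaling the others to unit length, and deleting repeated columns. Then $U\ge0$, $U$ has $r$ orthonormal columns, and $P=UU^T$.*

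**Proof:** Let $a_i$ be the Euclidean length of the $i$-th column of $P$, and let $a=(a_1,\dots,a_n)^T$. As $P=P^TP$, the entry $p_{i,j}$ is the inner product of columns $i$ and $j$. Hence $0\le p_{i,j}\le a_ia_j$ by the Cauchy–Schwarz inequality, and

$$\|a\|_2^2\;=\;\sum_{i,j}p_{i,j}^2\;\le\;\sum_{i,j}p_{i,j}\,a_ia_j\;=\;a^TPa\;\le\;\|a\|_2^2, \tag{2.1}$$

where the last step holds because $P$ is an orthogonal projection. Equality must then hold term by term, so each $p_{i,j}$ is either $0$ or $a_ia_j$.

Thus any two nonzero columns of $P$, once scaled to unit length, have inner product $0$ or $1$. That is, they are orthogonal or equal. The columns of $U$ are therefore an orthonormal basis for the range of $P$, so there are $r$ of them and $P=UU^T$. They are nonnegative because $P$ is. □

## 3 When the Eigenvectors of V Form a Soules Basis

**THEOREM 3.1** ([2, Theorem 5.2]) *Let $R\in\mathbb{R}^{n,n}$ be any Soules matrix, let $V=RDR^T$ with $D$ as in (1.2), and let $1\le r\le n$. Then (1.1) has a solution $(\hat W,\hat H)$ with*

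$$\hat W\hat H=R\operatorname{diag}(d_1,\dots,d_r,0,\dots,0)R^T\quad\text{and}\quad\|V-\hat W\hat H\|_F^2=\sum_{i=r+1}^n d_i^2. \tag{3.1}$$

*If $r=n$ or $d_r>d_{r+1}$, then all solutions to (1.1) have this same product.*

**Proof:** By Definition 1.2, both $V$ and the projection $P_r$ in (1.3) are nonnegative. Write $P_r=UU^T$ as in Lemma 2.1 and take

$$\hat W=VU\ge0\quad\text{and}\quad\hat H=U^T\ge0.$$

Then $\hat W\hat H=VP_r=B_r$, which is the matrix in (3.1). By Lemma 1.1, it has the stated error and no matrix of rank at most $r$ has a smaller one. Hence $(\hat W,\hat H)$ is a solution. The product of any other solution has rank at most $r$ and the same error, so the last assertion also follows from Lemma 1.1. □

This completes the proof of the theorem. The same matrix $U$ also gives a solution with $H=W^T$, as asked for in Question 1 of [2].

**COROLLARY 3.2** (Shaked-Monderer [11]) *Under the assumptions of Theorem 3.1, $B_r=WW^T$ for some nonnegative $W\in\mathbb{R}^{n,r}$. In particular, if $V\neq0$, then its cp-rank equals its rank.*

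**Proof:** The matrix $S=RD^{1/2}R^T$ is nonnegative by Definition 1.2. Hence $W=SU\ge0$ and $WW^T=SP_rS=B_r$. For $r=\operatorname{rank}(V)$ we have $B_r=V$, and no factorization $V=WW^T$ can use fewer than $\operatorname{rank}(V)$ columns. □

**REMARK 3.3** For completeness we recall the standard proof of Lemma 1.1. Let $\operatorname{rank}(B)\le r$, and let $\Pi$ be the orthogonal projection onto an $r$-dimensional subspace containing the rows of $B$. The numbers $t_i=\|\Pi R_i\|_2^2$ lie in $[0,1]$ and sum to $r$. The two terms of $V-B=V(I-\Pi)+(V\Pi-B)$ are orthogonal in the Frobenius inner product, and $\|V(I-\Pi)\|_F^2=\sum_i d_i^2(1-t_i)$. Since $\sum_{i\le r}(1-t_i)=\sum_{i>r}t_i$, we obtain

$$\|V-B\|_F^2-\sum_{i>r}d_i^2=\|V\Pi-B\|_F^2+\sum_{i\le r}(d_i^2-d_r^2)(1-t_i)+\sum_{i>r}(d_r^2-d_i^2)\,t_i.$$

Every term on the right is nonnegative, and all of them vanish for $B=B_r$ and $\Pi=P_r$. Conversely, suppose that they all vanish and that $r=n$ or $d_r>d_{r+1}$. Then $\Pi R_i=0$ for all $i>r$, so $\Pi=P_r$ and $B=V\Pi=B_r$.

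We end by noting how little of Definition 1.2 was used. The proof of Theorem 3.1 needs only that $V\ge0$ and that $P_r\ge0$ for the one value of $r$ in question. It therefore applies to any nonnegative $V\in\mathbb{R}^{m,n}$ for which the projection $P_r$ of Lemma 1.1 is nonnegative. For every such $V$, the pair $(VU,U^T)$ solves (1.1) and has product $B_r$. In particular, the positivity of $R_1$ plays no role. Orthonormal systems with nonnegative partial projections, without this positivity, are studied in [7, 9].

## References

[1] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[2] M. Catral, L. Han, M. Neumann, and R. J. Plemmons, On reduced rank nonnegative matrix factorization for symmetric nonnegative matrices, *Lin. Alg. Appl.*, 393:107–126, 2004. (Numbering follows the preprint.)

[3] R. DeMarr, Nonnegative idempotent matrices, *Proc. Amer. Math. Soc.*, 45:185–188, 1974.

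[4] K. Devriendt, R. Lambiotte, and P. Van Mieghem, Constructing Laplacian matrices with Soules vectors: inverse eigenvalue problem and applications, arXiv:1909.11282, 2019.

[5] C. Eckart and G. Young, The approximation of one matrix by another of lower rank, *Psychometrika*, 1:211–218, 1936.

[6] L. Elsner, R. Nabben, and M. Neumann, Orthogonal bases that lead to symmetric nonnegative matrices, *Lin. Alg. Appl.*, 271:323–343, 1998.

[7] S. D. Eubanks and J. J. McDonald, On a generalization of Soules bases, *SIAM J. Matrix Anal. Appl.*, 31:1227–1234, 2009.

[8] P. Flor, On groups of non-negative matrices, *Compositio Math.*, 21:376–382, 1969.

[9] S. D. Eubanks, *On the Construction of Nonnegative Symmetric and Normal Matrices with Prescribed Spectral Data*, Ph.D. dissertation, Washington State University, 2009.

[10] D. Kokol Bukovšek and H. Šmigoc, Symmetric nonnegative matrix trifactorization, arXiv:2106.14437, 2021.

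[11] N. Shaked-Monderer, A note on the CP-rank of matrices generated by Soules matrices, *Electron. J. Linear Algebra*, 12:2–5, 2004.

[12] G. W. Soules, Constructing symmetric nonnegative matrices, *Lin. Multilin. Alg.*, 13:241–251, 1983.
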